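# A Short Proof of Consistency for the Expected Gradient Outerproduct Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Trivedi, Wang, Kpotufe and Shakhnarovich estimate the expected gradient outerproduct (EGOP) by differencing a kernel regressor, and give a finite-sample error bound. Their proof takes twelve lemmas and relies on matrix concentration, VC bounds, a covering argument and a variance bound from earlier work.

We prove a bound of a stronger form, in Frobenius norm, from four short lemmas that use only scalar concentration. The original statement is false as printed: it needs an upper limit on the bandwidth and a different noise constant. We give a counterexample for each point. With these two repairs, the original theorem follows from ours in a few lines.

## 1 INTRODUCTION

A regression function $f$ on $\mathbb R^d$ typically changes faster in some directions than in others. This information is collected in the EGOP,

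$$\mathbb E_XG(X)\triangleq\mathbb E_X\big(\nabla f(X)\nabla f(X)^\top\big).$$

Trivedi et al. [6] estimate it cheaply. They fit a kernel regressor, take central differences at each sample point, discard differences supported by too few observations, and average the outerproducts. The obstacle in the analysis is that all terms of this average depend on the same data.

The message of this work is that the dependence requires no special tools. Three observations suffice.

1. One count of sample points in small balls shows both that differences are discarded only at the boundary and that the kernel weights in the others are small.
2. The noise matters only through its mean square over the sample. By Jensen's inequality, an average inherits any exponential moment bound shared by its terms, however dependent they are.
3. The discarded coordinates can be bounded row by row. They then share a single application of McDiarmid's inequality with the sampling error.

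Section 2 reviews earlier work, and Section 3 gives the setup and the original statement. Section 4 contains the entire proof. Section 5, which the proof does not use, shows that the repairs are necessary and identifies a setting where the printed constant is valid.

## 2 SUMMARY OF RELEVANT WORK

The analysis in [6] builds on that of gradient weights by Kpotufe and Boularias [2]. Trivedi and Wang [5] carry the same argument over to Jacobians, under the bandwidth condition $t+h\le\tau$. We know of no simpler proof for this estimator. Later results such as [8, 9] concern different estimators.

From [2, 6] we keep the elementary bias estimates, the truncation of the noise, and the idea of controlling variance by the largest kernel weight. Our other tools are also known. The perturbation bound $\rho(2R+\rho)$ appears in Constantine and Gleich [1, Lemma 3.8] for a uniform gradient error $\rho$; we use it with a mean-square error. Applying McDiarmid's inequality to the norm of an empirical mean follows Shawe-Taylor and Cristianini [4]. The Jensen step is the convexity argument behind Orlicz norms (see [7]). Our contribution is to arrange these tools so that the heavier ones become unnecessary.

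The row-by-row bound also closes a gap. The proof of Lemma 4 in [6] yields the boundary term $(\sum_i\mu(\partial_{t,i}))^{1/2}$, whereas the theorem claims the smaller $(\sum_i\mu(\partial_{t,i})^2)^{1/2}$. We obtain the smaller one.

## 3 SETUP AND DEFINITIONS

The input $X$ has law $\mu$ on a set $\mathcal X\subset\mathbb R^d$ of diameter 1, and $f(x)=\mathbb E[Y\mid X=x]$. We observe i.i.d. pairs $(X_j,Y_j)_{j\le n}$ and write $\mathbf X=(X_j)_{j\le n}$. The empirical measure and mean are $\mu_n$ and $\mathbb E_n$. Vector norms are Euclidean, and $\|\cdot\|_2\le\|\cdot\|_F$ are the spectral and Frobenius norms.

The confidence level will be $1-2\delta$, so we take $0<\delta\le1/2$. Put

$$\ell\triangleq\ln(1/\delta),\qquad L\triangleq\ln(n/\delta).$$

### 3.1 ESTIMATING THE EGOP

Let $K:\mathbb R_+\to\mathbb R_+$ be nonincreasing and positive on $[0,1)$, with $K(1)=0$. The kernel regressor is

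$$f_{n,h}(x)=\sum_j\omega_j(x)Y_j,\qquad \omega_j(x)=\frac{K(\|x-X_j\|/h)}{\sum_kK(\|x-X_k\|/h)},$$

with $\omega_j=1/n$ if the denominator vanishes. For $t>0$, let $A_{n,i}(x)$ be the event that each of the two balls $B(x\pm te_i,h/2)$ contains at least $2d\ln2n+\ln(4/\delta)$ sample points. Set

$$\hat g_i(x)=\frac{f_{n,h}(x+te_i)-f_{n,h}(x-te_i)}{2t}\,\mathbf 1_{A_{n,i}(x)},\qquad G_n=\hat g\hat g^\top.$$

The estimator is $\mathbb E_nG_n$. For the analysis, write

$$g=\nabla f,\qquad \bar g_i=g_i\mathbf 1_{A_{n,i}},\qquad G=gg^\top,\qquad \bar G=\bar g\bar g^\top.$$

### 3.2 DISTRIBUTIONAL QUANTITIES AND ASSUMPTIONS

We keep the labels of [6].

**A1 (Noise).** Uniformly in $x$, the noise $\eta=Y-f(X)$ has conditional variance at most $\sigma_Y^2$. Let $C_Y(\gamma)$ be the least $u\ge0$ with $\sup_x\mathbb P(|\eta|>u\mid X=x)\le\gamma$. We abbreviate $c\triangleq C_Y(\delta/n)$.

**A2 (Bounded gradient).** On the envelope $\mathcal X+B(0,\tau)$, the function $f$ is continuously differentiable and $\|\nabla f\|\le R$.

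**A5 (Full dimension).** For $x\in\mathcal X$ and $0<r\le1$, we have $\mu(B(x,r))\ge C_\mu r^d$.

No probability measure satisfies A5 for all $r>0$. We therefore take radii, and likewise the bandwidth $h$, to be at most the diameter 1.

Define $\partial_{t,i}=\{x\in\mathcal X:\{x+te_i,x-te_i\}\not\subseteq\mathcal X\}$ and the vectors

$$\mu_{\partial_t}=\big(\mu(\partial_{t,i})\big)_{i\le d},\qquad \epsilon_t=\Big(\sup_{x\in\mathcal X,\,|s|\le t}|g_i(x+se_i)-g_i(x)|\Big)_{i\le d}.$$

Assumptions **A3** and **A4** say that $\epsilon_t\to0$ and $\mu_{\partial_t}\to0$ as $t\to0$. They are needed only to pass to the limit.

### 3.3 THE ORIGINAL STATEMENT

Theorem 1 of [6] assumes A1, A2, A5, $t<\tau$ and $nh^d\ge L^2$. It asserts that for $n\ge N(\mu)$, with probability at least $1-2\delta$,

$$\begin{aligned}\|\mathbb E_nG_n-\mathbb E_XG\|_2\le{}&\frac{6R^2}{\sqrt n}\big(\sqrt{\ln d}+\sqrt\ell\big)+\Big(3R+\|\epsilon_t\|+\frac{\sqrt d}{t}(hR+c)\Big)\\&\times\bigg[\|\epsilon_t\|+\frac{\sqrt d}{t}\sqrt{\frac{A(n)}{nh^d}+2h^2R^2}+R\bigg(\sqrt{\frac{d\ln(d/\delta)}{2n}}+\|\mu_{\partial_t}\|\bigg)\bigg].\end{aligned}\tag{1}$$

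That paper gives two different values for $A(n)$, one in its lemmas and one in its theorem:

$$A_{\rm lem}=\sqrt{CdL}\;C_Y^2(\delta/2n)\,\sigma_Y^2,\qquad A_{\rm thm}=A_{\rm lem}/L^2,\qquad C=C(\mu,K).$$

Neither is valid in this generality, and $h$ must be limited in terms of $\tau$ (Section 5.2). We use the value $A_*$ below and add the condition $t+h\le2\tau$, which is weaker than that of [5]. Everything else in the statement is retained.

## 4 CONSISTENCY OF THE ESTIMATOR $\mathbb E_nG_n$

**Theorem 1 (Main).** *Assume A1, A2 and A5. There exist $C=C(\mu,K)$ and $N=N(\mu)$ with the following property. Let $n\ge N$, $t<\tau$, $t+h\le2\tau$ and $nh^d\ge L^2$. Define*

$$A_*=C(c^2\ell+\sigma_Y^2),\qquad \nu=\min\Big\{c,\sqrt{\frac{A_*}{2nh^d}}\Big\},\qquad \rho=\|\epsilon_t\|+\frac{\sqrt d}{t}(hR+\nu).$$

*Then, with probability at least $1-2\delta$,*

$$\|\mathbb E_nG_n-\mathbb E_XG\|_F\le8R^2\sqrt{\frac\ell n}+2R^2\|\mu_{\partial_t}\|+\rho(2R+\rho).\tag{2}$$

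*On the same event, (1) holds for every $A(n)\ge A_*$.*

*Proof.* We pass through $\bar G$:

$$\|\mathbb E_nG_n-\mathbb E_XG\|_F\le\|\mathbb E_n\bar G-\mathbb E_XG\|_F+\|\mathbb E_nG_n-\mathbb E_n\bar G\|_F.$$

On the event of Lemma 1, Lemma 2 bounds the first term, and Lemmas 3 and 4 bound the second. The failure probabilities add up to $\delta/4+\delta/2+5\delta/4=2\delta$. Section 4.4 deduces (1) from (2). □

**Remark.** Fix $\delta$ and add A3 and A4. The bound (2) tends to zero if $t\to0$, $h/t\to0$ and $A_*/(nh^dt^2)\to0$. For convergence in probability, the last condition can be replaced by $nh^dt^2\to\infty$, since the proof of Lemma 4 also gives $\mathbb E[\zeta^2\mid\mathbf X]\le\sigma_Y^2w$. This covers the choices of $t$ and $h$ proposed in [6].

We use two textbook inequalities [3].

- *Chernoff.* A binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$.
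- *McDiarmid.* Let $\Phi$ be a function of independent variables that changes by at most $\gamma_j$ when only the $j$-th variable changes. Then $\mathbb P(\Phi-\mathbb E\Phi\ge s)\le\exp(-2s^2/\sum_j\gamma_j^2)$ for $s>0$.

### 4.1 COUNTING SAMPLE POINTS

Let $\kappa=4^{d+1}K(0)/(C_\mu K(3/4))$ and $w=\kappa/(nh^d)$. Since $C_\mu(h/4)^d\le1$, we have $w\ge1/n$. The constant in Theorem 1 is $C=80\kappa$.

**Lemma 1.** *For $n\ge N(\mu)$, with probability at least $1-\delta/4$, the following hold for all $i,j,k$:*

*(a) if $X_k\notin\partial_{t,i}$, then $A_{n,i}(X_k)$ occurs;*

*(b) if $A_{n,i}(X_k)$ occurs, then $\omega_j(X_k\pm te_i)\le w$.*

*Proof.* Let $p=C_\mu(h/4)^d$. As $np\ge C_\mu4^{-d}L^2$ and $L\ge\ln n$, we can choose $N\ge8d+4$ so that $np\ge32dL$ for $n\ge N$.

Let $z$ be one of the $(2d+1)n$ points $X_k$, $X_k\pm te_i$, and condition on $X_k$. If $z\in\mathcal X$, the number of other sample points in $B(z,h/4)$ is binomial with mean at least $(n-1)p\ge np/2$. By Chernoff's inequality and a union bound, all these balls with $z\in\mathcal X$ contain at least $np/4$ points, except with probability at most $(2d+1)ne^{-2L}\le\delta/4$.

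This gives (a), since $np/4\ge(2d+1)L\ge2d\ln2n+\ln(4/\delta)$.

For (b), let $z=X_k\pm te_i$, which need not lie in $\mathcal X$. The ball $B(z,h/2)$ contains some sample point $X_l$. Hence $B(z,3h/4)\supseteq B(X_l,h/4)$ contains at least $np/4$ points, and $\omega_j(z)\le4K(0)/(npK(3/4))=w$. □

### 4.2 BOUND ON $\|\mathbb E_n\bar G-\mathbb E_XG\|_F$

**Lemma 2.** *Outside an event of probability at most $\delta/2$, property (a) implies*

$$\|\mathbb E_n\bar G-\mathbb E_XG\|_F\le8R^2\sqrt{\ell/n}+2R^2\|\mu_{\partial_t}\|.$$

*Proof.* Let $b_i=|g_i|\mathbf 1_{\partial_{t,i}}$, so that $\|b\|\le R$ and $\|\mathbb E_Xb\|\le R\|\mu_{\partial_t}\|$. By (a), $|g_i-\bar g_i|\le b_i$ at every sample point. In the identity

$$G-\bar G=(g-\bar g)g^\top+\bar g(g-\bar g)^\top,$$

row $i$ of the first term and column $i$ of the second therefore have norm at most $Rb_i$. Averaging each row or column gives $\|\mathbb E_n(G-\bar G)\|_F\le2R\|\mathbb E_nb\|$. Thus

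$$\|\mathbb E_n\bar G-\mathbb E_XG\|_F\le2R^2\|\mu_{\partial_t}\|+\Phi,\qquad\Phi\triangleq\|\mathbb E_nG-\mathbb E_XG\|_F+2R\|\mathbb E_nb-\mathbb E_Xb\|.$$

An average of $n$ i.i.d. vectors of norm at most $M$ has mean squared deviation at most $M^2/n$. Since $\|G\|_F\le R^2$, we get $\mathbb E\Phi\le3R^2/\sqrt n$.

Any two values of $G$ have nonnegative inner product, and so do any two values of $b$. Changing one sample point thus changes $\Phi$ by at most $3\sqrt2R^2/n$. By McDiarmid's inequality, with probability at least $1-\delta/2$,

$$\Phi\le\frac{3R^2}{\sqrt n}\Big(1+\sqrt{\ell+\ln2}\Big)\le8R^2\sqrt{\frac\ell n},$$

where the last step uses $\ell\ge\ln2$. □

### 4.3 BOUND ON $\|\mathbb E_nG_n-\mathbb E_n\bar G\|_F$

With $\eta_j=Y_j-f(X_j)$, define the noise in a difference, and its mean square, by

$$\xi_i(x)=\tfrac12\mathbf 1_{A_{n,i}(x)}\sum_j\big(\omega_j(x+te_i)-\omega_j(x-te_i)\big)\eta_j,\qquad\zeta^2=\tfrac1d\,\mathbb E_n\|\xi\|^2.$$

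**Lemma 3.** *If $\zeta\le\nu$, then $\|\mathbb E_nG_n-\mathbb E_n\bar G\|_F\le\rho(2R+\rho)$.*

*Proof.* Let $x\in\mathcal X$ satisfy $A_{n,i}(x)$, and let $z=x\pm te_i$. If $\omega_j(z)>0$, then $\|z-X_j\|<h$. Every $y$ on the segment from $z$ to $X_j$ then has $\|y-x\|+\|y-X_j\|<t+h\le2\tau$, and so lies in the envelope. Hence $|f(X_j)-f(z)|\le hR$.

By the mean value theorem, the central difference quotient of $f$ is within $\epsilon_{t,i}$ of $g_i(x)$. Together these facts give

$$|\hat g_i(x)-\bar g_i(x)-\xi_i(x)/t|\le\epsilon_{t,i}+hR/t.\tag{3}$$

If $A_{n,i}(x)$ fails, the left side is zero. So by Minkowski's inequality, $D=\hat g-\bar g$ satisfies $\mathbb E_n\|D\|^2\le\rho^2$. Finally,

$$\|G_n-\bar G\|_F=\|D\bar g^\top+\bar gD^\top+DD^\top\|_F\le2R\|D\|+\|D\|^2.$$

Average over the sample and use $\mathbb E_n\|D\|\le\rho$. □

**Lemma 4.** *Given any $\mathbf X$ satisfying (b), we have $\zeta\le\nu$ with probability at least $1-5\delta/4$.*

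*Proof.* We condition on $\mathbf X$ throughout, so the $\eta_j$ are independent and centered. Each $\xi_i(X_k)$ has the form $\sum_ja_j\eta_j$, with fixed coefficients satisfying $\sum_j|a_j|\le1$ and, by (b), $\sum_ja_j^2\le w$.

Let $\eta_j'=\eta_j\mathbf 1\{|\eta_j|\le c\}$. With probability at least $1-\delta$ we have $\eta_j=\eta_j'$ for all $j$, and then $\zeta\le c$. This settles the case $c=0$, so let $c>0$. By Cauchy–Schwarz,

$$|\mathbb E\eta_j'|=\big|\mathbb E\,\eta_j\mathbf 1\{|\eta_j|>c\}\big|\le\sigma_Y\sqrt{\delta/n}\le\sigma_Y\sqrt w.$$

For each pair $(k,i)$, let $Z_{ki}=\sum_ja_j(\eta'_j-\mathbb E\eta_j')$, with the coefficients of $\xi_i(X_k)$. McDiarmid's inequality gives $\mathbb P(|Z_{ki}|\ge s)\le2e^{-s^2/(2c^2w)}$, whence

$$\mathbb E\,e^{Z_{ki}^2/(4c^2w)}\le1+\int_1^\infty2u^{-2}\,du=3.$$

Let $V$ be the average of the $nd$ variables $Z_{ki}^2$. By convexity, $\mathbb E\,e^{V/(4c^2w)}\le3$ as well. Markov's inequality then gives

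$$V\le4c^2w\ln(12/\delta)\le20c^2w\ell$$

with probability at least $1-\delta/4$. When both events occur,

$$\zeta^2\le2V+2\sigma_Y^2w\le40w(c^2\ell+\sigma_Y^2)=\frac{A_*}{2nh^d}.\qquad\square$$

### 4.4 FINAL BOUND IN THE ORIGINAL FORM

Write $q=\sqrt d/t$, $\beta=\|\epsilon_t\|+qhR$ and $\theta=\sqrt{A(n)/(2nh^d)}$, so that $\rho=\beta+q\nu$. The first factor of the product in (1) is $3R+\beta+qc$. Since $\sqrt{2\theta^2+2h^2R^2}\ge\theta+hR$, the second factor is at least

$$\beta+q\theta+R\sqrt{\ell/(2n)}+R\|\mu_{\partial_t}\|.$$

As $6+3/\sqrt2>8$, the right side of (1) is at least

$$8R^2\sqrt{\ell/n}+2R^2\|\mu_{\partial_t}\|+(\beta+q\theta)(2R+\beta+qc)+qcR\|\mu_{\partial_t}\|.\tag{4}$$

We always have $c\ge\nu$. So (4) dominates the right side of (2) whenever $\theta\ge\nu$, and in particular when $A(n)\ge A_*$. This completes the proof of Theorem 1.

## 5 COMPARISON WITH THE PRINTED STATEMENT

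The two propositions of this section are proved in Appendix A.

### 5.1 WHEN THE PRINTED CONSTANTS ARE VALID

If there is no noise, then $\nu=0$ and any $A(n)\ge0$ works. Otherwise, fix $\delta$ and the distribution, together with its constants $R,\tau,\sigma_Y$. Then $c$ is nondecreasing in $n$ and eventually positive, so $A_{\rm lem}/A_*\to\infty$. Theorem 1 therefore gives (1) with $A_{\rm lem}$ for all large $n$.

Under the usual density condition, the smaller value $A_{\rm thm}$ is recovered too.

**Proposition 1.** *In Theorem 1, suppose also that $\mu$ has a density bounded away from zero on $\mathcal X$. There are $C'$ and $N'$, depending only on $K$ and the distribution with its constants, such that for $n\ge N'$, (2) implies (1) whenever $A(n)\ge C'c^2\ell^2/L^2$. For fixed $\delta$ and large $n$, this includes $A(n)=A_{\rm thm}$.*

The proof shows that in this setting the last term of (4) stays bounded away from zero when noise is present. Thus (1) does not by itself yield consistency there, whereas (2) does.

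### 5.2 WHY THE REPAIRS ARE NEEDED

**The noise constant.** If $C$ and $N$ depend only on $\mu$ and $K$, as stated in [6], then neither printed value is valid.

**Proposition 2.** *Let $\mathcal X=[-\frac12,\frac12]$ and $K=\mathbf 1_{[0,1)}$. Let $\mu$ be the equal mixture of the uniform law and a point mass at 0. Take $n$ larger than an absolute constant, $1/n\le\delta\le2^{-24}$ and $\lambda>0$, and set*

$$h=L^2/n,\qquad t=\sqrt h,\qquad R=\lambda/t,\qquad Y=RX\pm\lambda,$$

*with an independent fair sign. The hypotheses of Theorem 1 hold with $\tau=1$. If (1) holds with probability at least $1-2\delta$, then $A(n)\ge10^{-5}\lambda^2\ell$.*

Here $c=\sigma_Y=\lambda$, so $A_*$ is optimal on this family up to a constant factor. For $\lambda=1$ and $\delta=1/n$, the proposition requires $A(n)\ge10^{-5}\ln n$, while both printed values are $O(\sqrt{\ln n})$.

**The bandwidth.** Let $\mu$ be uniform on $\{0,1\}$ and $Y=X$. Extend $f$ to be locally constant on the envelope with $\tau=1/4$. Take $K=\mathbf 1_{[0,1)}$, $h=1$ and $t=1/8$.

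For large $n$ we have $\hat g(0)=4\mu_n(\{1\})$ and $\hat g(1)=4\mu_n(\{0\})$. Hence $\mathbb E_nG_n\to4$, while $\mathbb E_XG=0$. The right side of (1) is $O(R^2)$, and A2 holds for every $R>0$. So (1) fails without a condition relating $h$ to $\tau$.

## References

[1] P. Constantine and D. Gleich. Computing active subspaces with Monte Carlo. arXiv:1408.0545, 2014.

[2] S. Kpotufe and A. Boularias. Gradient weights help nonparametric regressors. In *NIPS*, 2012.

[3] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, pages 195–248. Springer, 1998.

[4] J. Shawe-Taylor and N. Cristianini. Estimating the moments of a random vector with applications. In *GRETSI*, 2003.

[5] S. Trivedi and J. Wang. The expected Jacobian outerproduct: theory and empirics. arXiv:2006.03550, 2020.

[6] S. Trivedi, J. Wang, S. Kpotufe, and G. Shakhnarovich. A consistent estimator of the expected gradient outerproduct. In *UAI*, 2014.

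[7] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[8] G. Yuan, M. Xu, S. Kpotufe, and D. Hsu. Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.

[9] L. Zhu, D. Davis, D. Drusvyatskiy, and M. Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082, 2026.

## A Omitted proofs

*Proof of Proposition 1.* We use the notation of Section 4.4. The noiseless case was settled in Section 5.1. Otherwise $c\ge c_0>0$ for large $n$, uniformly in $\delta$, and so

$$\nu^2\le C_1c^2\ell/(nh^d)$$

for a constant $C_1$. Since $nh^d\ge L^2$ and $\ell\le L$, we get $\nu\le c/2$ for large $n$.

From any point of $\mathcal X$, at most $1/t$ steps of $te_i$ lead into $\partial_{t,i}$. Hence at most $1+1/t$ translates of $\partial_{t,i}$ cover $\mathcal X$. If the density is at least $p_0$, it follows that

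$$q\|\mu_{\partial_t}\|\ge\alpha\triangleq p_0\operatorname{vol}(\mathcal X)/(1+\tau)>0.$$

Using $2Rq\nu\le\alpha cR+Rq^2\nu^2/(\alpha c)$, we obtain

$$\begin{aligned}\rho(2R+\rho)&=\beta(2R+\beta+2q\nu)+2Rq\nu+q^2\nu^2\\&\le\beta(2R+\beta+qc)+qcR\|\mu_{\partial_t}\|+C_2q^2\nu^2,\end{aligned}$$

where $C_2=1+R/(\alpha c_0)$. So (4) dominates the right side of (2) once $c\theta\ge C_2\nu^2$. As $\nu^2\le C_1c^2\ell/(L\sqrt{nh^d})$, this holds when $A(n)\ge2C_1^2C_2^2c^2\ell^2/L^2$. □

*Proof of Proposition 2.* All implied constants are absolute. A5 holds with $C_\mu=1/2$, and we have $\epsilon_t=0$, $\mu_{\partial_t}=t$ and $\sqrt{\ell/n}\le t=o(1/L)$. The right side of (1) is therefore at most

$$R^2\Big(\frac{5\sqrt{A(n)}}{\lambda L}+O(t)\Big).\tag{5}$$

Let $M$ be the number of sample points in $J=(t-h,t+h)$; its mean is $L^2$. By Lemma 1 and Chebyshev's inequality, with probability at least $1/2$ the sample satisfies (a) and

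$$\mu_n(\{0\})\ge\tfrac13,\qquad \tfrac12L^2\le M\le2L^2,\qquad\mu_n\big(\partial_{t,1}\cup\{0<|x|\le3t\}\big)\le5t.$$

Fix such an $\mathbf X$. From $\hat g^2-R^2\ge2R(\hat g-R)$, property (a) and (3),

$$\mathbb E_nG_n-\mathbb E_XG\ge2R^2\big(\mathbb E_n\xi/\lambda-O(t)\big).$$

Let $T$ be the sum of the $M$ noise signs in $J$. We have $|\xi|\le\lambda$ everywhere, and $\xi(x)$ does not involve these signs when $|x|>3t$. Separating the points at 0, those with $0<|x|\le3t$, and the rest gives

$$\frac{\mathbb E_n\xi}{\lambda}\ge\frac{\mu_n(\{0\})}{2}\cdot\frac TM+S-5t.$$

Here $S$ is a linear combination of the signs outside $J$. It is independent of $T$ and nonnegative with probability at least $1/2$.

Put $s=\sqrt{\ell/(4M)}\le1$ and $W=e^{sT}$. Then $\mathbb EW=\cosh^Ms\ge e^{Ms^2/3}=e^{\ell/12}$ and $\mathbb EW^2\le e^{2Ms^2}=\delta^{-1/2}$. The Paley–Zygmund inequality gives

$$\mathbb P\big(W\ge\tfrac12\mathbb EW\big)\ge\frac{(\mathbb EW)^2}{4\,\mathbb EW^2}\ge\frac{\sqrt\delta}{4}.$$

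On this event $sT\ge\ell/12-\ln2\ge\ell/24$, so $T/M\ge\sqrt\ell/(17L)$. Altogether, with probability at least $\sqrt\delta/16>2\delta$,

$$\mathbb E_nG_n-\mathbb E_XG\ge R^2\Big(\frac{\sqrt\ell}{51L}-O(t)\Big).$$

This event must intersect the event on which (1) holds. Comparing with (5) yields $\sqrt{A(n)}\ge\lambda(\sqrt\ell/255-o(1))$, which proves the claim. □
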